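# Entropy Regularization Is Instance-Optimal for Learning from Complementary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple Kernel Learning (MKL), the $L_1$-norm tends to discard complementary kernels, while the $L_2$-norm retains useless ones. Xu et al. (2010) proposed the entropy of the kernel weights as a way out. We prove that, with a cap on the weights, this regularizer is statistically optimal. For conditionally independent kernels with an arbitrary profile of strengths, we determine the minimax classification error up to constant factors in the sample size and the error exponent. One entropy-regularized procedure attains it for all profiles at once. For Gaussian features, the procedure competes on every instance with a learner that knows the distribution up to the order and signs of the features. With $1+\eta$ times as many examples it matches that learner's error exponent up to a constant, and with a constant factor more it matches the error up to $\eta$. These bounds lose no logarithmic factors. We also exhibit problems on which the error of the procedure vanishes while $L_q$-MKL does no better than guessing, for every fixed $q\ge1$. Finally, we show that the exponential weights produced by the entropy are essentially the only untuned weights that reach the optimal classification boundary.

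## Introduction

Multiple kernel learning fits a classifier together with a nonnegative combination of $m$ base kernels (Lanckriet et al. 2004). The choice of regularizer for the combination has long been disputed. The $L_1$-norm suits problems with a few useful kernels, and $L_q$-norms with $q>1$ suit problems with many (Kloft et al. 2011). Xu et al. (2010) used the entropy of the weights instead. They analyzed the resulting optimization problem and observed better accuracy when the kernels were complementary, but gave no statistical guarantee.

Two lines of theory bear on this observation.

The first bounds the risk of MKL over norm balls or sparse classes (Cortes, Mohri, and Rostamizadeh 2010; Koltchinskii and Yuan 2010; Kloft and Blanchard 2011; Suzuki 2011). These bounds do not determine how well any learner could do with a given collection of weak kernels.

The second studies Gaussian features of which a small fraction carry signals of equal or comparable size. The asymptotic boundary of successful classification is known there, and is attained by thresholding methods such as higher criticism (Donoho and Jin 2009; Jin 2009; Ingster, Pouet, and Tsybakov 2009; Fan, Jin, and Yao 2013). Empirical Bayes classifiers allow general signal sizes (Greenshtein and Park 2009; Dicker and Zhao 2016). They rely on Gaussian noise, and the underlying regret bounds (Jiang and Zhang 2009) carry powers of $\ln m$.

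We give a finite-sample theory for arbitrary signal sizes and for non-Gaussian, infinite-dimensional kernels. It is governed by one explicit number $s_n$. With $O(n)$ examples, entropy-regularized MKL has error at most $Ce^{-cs_n}$ (Theorem 1). With fewer than $n$ examples, no learner can guarantee error below $\frac14e^{-Cs_n}$ (Theorem 2). For Gaussian features the two sample sizes agree up to a factor $1+\eta$, and there is also an additive guarantee (Theorem 4). The known boundary follows as a special case (Corollary 5). We then show that $L_q$-MKL misses this boundary (Theorem 6), and that reaching it without tuning forces exponential weights (Theorem 7).

## Related Work

Let $(x_j,y_j)$, $j\le n$, be training examples with labels $\pm1$. Kernel $k_i$ has feature map $\phi_i$ and Gram matrix $\mathbf K_i$. Put $\mathbf G_i=\mathrm{diag}(\mathbf y)\mathbf K_i\mathrm{diag}(\mathbf y)$, and let $\mathbf e$ be the all-ones vector. MKL solves

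$$\min_{0\le\alpha\le C_{\rm svm}}\ \max_{\mathbf p\in\mathcal P}\ -\alpha^\top\mathbf e+\frac12\sum_{i=1}^m p_i\,\alpha^\top\mathbf G_i\alpha-\Omega(\mathbf p).\tag{1}$$

In $L_q$-MKL, $\Omega=0$ and $\mathcal P=\{\mathbf p\ge0:\|\mathbf p\|_q\le1\}$. We study

$$\mathcal P=[0,1]^m,\qquad \Omega(\mathbf p)=\frac\lambda2\sum_i p_i\Big(\ln\frac{p_i}{h}-1\Big),\qquad 0<h\le1.\tag{2}$$

For $h=1/e$ this is problem (9) of Xu et al. (2010) as displayed there. They go on to normalize the weights over the simplex. We keep the cap $p_i\le1$ and let the reference weight $h$ depend on $n/m$.

Several other ingredients have precedents.

- Learning the weights before the classifier follows Cortes, Mohri, and Rostamizadeh (2012). Exponential weighting of kernel statistics is used for testing by Biggs, Schrab, and Gretton (2023).
- Our critical weight $e^{z^2/4}$ is roughly the inverse square root of the Gaussian tail. This is the standardization in higher criticism (Donoho and Jin 2004; Cai and Wu 2014).
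- Competing with a learner that knows the instance up to permutation goes back to Robbins (1951); see also Valiant and Valiant (2016).
- Our choice of $h$ adapts the method of Lepski (1990).

We use Chernoff's and Bernstein's inequalities, the norm bound for Gaussian matrices, and the VC theorem as in Vershynin (2018). We also use the following testing bound (Tsybakov 2009, Section 2.4). If two equally likely hypotheses have Kullback–Leibler divergence $\mathrm{KL}$, their total variation distance is at most $\sqrt{\mathrm{KL}}$, and every test errs with probability at least

$$\max\{\tfrac14e^{-\mathrm{KL}},\ \tfrac12-\sqrt{\mathrm{KL}}\}.\tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They never depend on $m$, $n$ or the distribution. The standard normal density and distribution function are $\psi$ and $\Phi$. "Error" means test error averaged over the training sample.

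## Optimal Learning from Complementary Kernels

### Complementary Kernels and Capped Entropy

Let $Y$ be uniform on $\{\pm1\}$. We call the kernels *complementary* if

$$Y\phi_i(X)=\mu_i+\xi_i,\qquad \delta_i:=\|\mu_i\|\le1,$$

where, given $Y$, the $\xi_i$ are independent, have mean zero, and satisfy $\mathbb E\,e^{\|\xi_i\|^2/4}\le2$. We call $\delta=(\delta_1,\dots,\delta_m)$ the *profile*.

Any kernels with $k_i(x,x)\le1$ on conditionally independent views satisfy this after centering with respect to the law of $X$. In that case $2\delta_i$ is the distance between the two class means in feature space. The *Gaussian case* has $\phi_i(x)=x_i$ and $X\sim N(Y\mu,I_m)$ given $Y$.

Independent centered vectors $\xi^{(j)}$ in a Hilbert space satisfy (Pinelis and Sakhanenko 1986)

$$\mathbb E\cosh\Big(a\Big\|\sum_j\xi^{(j)}\Big\|\Big)\le\prod_j\mathbb E\big(e^{a\|\xi^{(j)}\|}-a\|\xi^{(j)}\|\big),\qquad a>0.$$

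Under our assumption each factor is at most $e^{Ca^2}$. Hence there is an absolute constant $K_0\ge4$ such that, given the labels, every normalized noise sum $\bar\xi_i=n^{-1/2}\sum_{j\le n}\xi_i^{(j)}$ satisfies

$$\mathbb E\exp(\|\bar\xi_i\|^2/K_0)\le2.\tag{4}$$

We use problem (1) with a small $C_{\rm svm}$, where it has a closed form.

**Lemma 1.** *Let $C_{\rm svm}\max_j\sum_{i,l}|[\mathbf K_i]_{jl}|\le1$ and $\lambda=TnC_{\rm svm}^2$, where $T>0$. Then (1)–(2) is solved by $\alpha=C_{\rm svm}\mathbf e$ and*

$$p_i=\min\{1,\ h\,e^{\|z_i\|^2/T}\},\qquad z_i=\frac1{\sqrt n}\sum_jy_j\phi_i(x_j).\tag{5}$$

*Proof.* The inner maximizer is $p_i=\min\{1,h\exp(\alpha^\top\mathbf G_i\alpha/\lambda)\}$. The outer objective has gradient $-\mathbf e+\sum_ip_i\mathbf G_i\alpha$, which is nonpositive on the whole box. ∎

Here $\|z_i\|^2=\mathbf y^\top\mathbf K_i\mathbf y/n$. The same argument shows that the function $f_s$ below is, up to scale, the SVM with the learned kernel and a small $C_{\rm svm}$.

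**Algorithm 1** Capped entropy MKL with temperature $T$

1. Split the data into parts of sizes $n_1$ and $n_2$, and one further example $(x_0,y_0)$.
2. For each $s\in\{1,2,4,\dots\}$ with $s\le m$, compute (5) on the first part with $h=\min\{1,\sqrt{n_1s/m}\}$.
3. With these weights, form $f_s(x)=\frac1{n_2}\sum_jy_j\sum_ip_ik_i(x_j,x)$ on the second part.
4. Output $\operatorname{sign}f_s$ for the largest $s$ with $y_0f_s(x_0)\ge s$, or for $s=1$ if there is none.

### The Error Exponent

For $\theta\ge0$ and $h\in(0,1]$, put $t=2\sqrt{\ln(1/h)}$ and

$$g(\theta,h)=\max_{x\ge0}\ \min\{1,he^{x^2/4}\}\,e^{-(x-\theta)^2/2}=\begin{cases}he^{\theta^2/2}&\theta\le t/2,\\ e^{-(t-\theta)^2/2}&t/2\le\theta\le t,\\ 1&\theta\ge t.\end{cases}\tag{6}$$

The maximizers in the three cases are $2\theta$, $t$ and $\theta$, so they lie in $[\theta,2\theta]$. Also

$$\min\{1,he^{\theta^2/4}\}\le g(\theta,h)\le\min\{1,he^{\theta^2/2}\}.$$

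Define

$$\Psi_n(s)=\sum_{i=1}^m\delta_i^2\,g\big(\sqrt n\,\delta_i,\ \min\{1,\sqrt{ns/m}\}\big).$$

This function is continuous and nondecreasing, and $\Psi_n(s)/\sqrt s$ is nonincreasing. If $\delta\ne0$, it therefore has a unique positive fixed point $s_n=\Psi_n(s_n)\le m$, and

$$\Psi_n(s)\ge\sqrt{s\,s_n}\qquad(0<s\le s_n).\tag{7}$$

For $\delta=0$ we set $s_n=0$.

As an example, suppose that $k$ kernels have strength $d$ and the others have strength zero. For $s\le kd^2$, the least $n$ with $s_n\ge s$ is of order $1+d^{-2}\ln\big(1+ms/(k^2d^2)\big)$.

**Theorem 1.** *Algorithm 1 has error at most $Ce^{-cs_n}$ in each of the following settings.*

*(a) The kernels are complementary, $T=4K_0$, and $n_1=n_2\ge Tn$. The constants are absolute.*

*(b) We are in the Gaussian case, $0<\eta\le1$, $T=4(1+\eta)^2$, $n_1\ge(1+3\eta)^2n$, and $n_2=\lceil\eta n_1\rceil$. The constants depend only on $\eta$.*

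*Proof.* Condition on all labels. Let $\theta_i=\sqrt n\,\delta_i$. For the weights belonging to $s$, put

$$A_s=\sum_ip_i\delta_i^2,\qquad V_s=\sum_ip_i^2.$$

*Step 1: useful kernels receive enough weight.* In setting (a), (4) gives $\|\bar\xi_i\|^2\le2K_0$ with probability at least $1/2$. Moreover,

$$\|z_i\|^2\ge n_1\delta_i^2/2-\|\bar\xi_i\|^2\ge T\theta_i^2/2-\|\bar\xi_i\|^2.$$

Therefore

$$\mathbb Ep_i\ge c\min\{1,he^{\theta_i^2/2}\}\ge c\,g(\theta_i,h).\tag{8}$$

In setting (b), assume $\mu_i\ge0$ by symmetry, and let $x\in[\theta_i,2\theta_i]$ be the maximizer in (6). If $z_i\ge(1+\eta)x$, then $p_i\ge\min\{1,he^{x^2/4}\}$. The mean of $z_i$ is at least $(1+3\eta)\theta_i$, and

$$(1+\eta)x-(1+3\eta)\theta_i\le x-\theta_i-\eta\theta_i\le(1-\eta)(x-\theta_i).$$

Since $\Phi(-(1-\eta)v)\ge c\,e^{-v^2/2}$ for all $v\ge0$, we again have $\mathbb Ep_i\ge c\,g(\theta_i,h)$.

In both settings $n_1\ge n$, so $\mathbb EA_s\ge c\Psi_n(s)$.

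*Step 2: the total squared weight is small.* If $n_1\delta_i^2>1$, then $p_i^2\le n_1p_i\delta_i^2$. For the remaining indices,

$$\mathbb Ep_i^2\le h^2\,\mathbb E\exp\big(2(1+\|\bar\xi_i\|)^2/T\big)\le Ch^2.$$

This uses (4) in setting (a) and $T>4$ in setting (b). These $p_i^2$ are independent, lie in $[0,1]$, and have total mean at most $Cn_1s$. By Chernoff's inequality, with probability at least $1-e^{-s}$,

$$V_s\le Cn_1(A_s+s).\tag{9}$$

*Step 3: the score concentrates.* Let $\zeta_i$ be the normalized noise sum of the second part. For a fresh example,

$$Yf_s(X)-A_s=\sum_ip_i\Big(\langle\mu_i,\xi_i\rangle+n_2^{-1/2}\langle\zeta_i,\mu_i+\xi_i\rangle\Big).\tag{10}$$

Given $\mathbf p$, the summands are independent and centered. Their subexponential norms are at most $Cp_i(\delta_i+n_2^{-1/2})\le C$. Under (9), the squares of these norms sum to at most $C(A_s+V_s/n_2)\le C(A_s+s)$. Bernstein's inequality gives

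$$\Pr\big[\,|Yf_s(X)-A_s|\ge(A_s+s)/4\,\big]\le3e^{-cs}.\tag{11}$$

*Step 4: selection.* We may assume that $s_n$ exceeds a large constant. By Step 1 and (7), some $s_0\ge cs_n$ in the grid has $\mathbb EA_{s_0}\ge4s_0$. The terms of $A_{s_0}$ are independent and lie in $[0,1]$, so $A_{s_0}\ge2s_0$ except with probability $e^{-s_0/2}$.

Exclude also the event in (11) for every grid value $s\ge s_0$, both for $(x_0,y_0)$ and for the test example. The total excluded probability is at most $Ce^{-cs_0}$.

On the remaining event, $y_0f_{s_0}(x_0)\ge5s_0/4$, so the selected $s$ is at least $s_0$. For this $s$ we have $s\le y_0f_s(x_0)\le(5A_s+s)/4$, and hence $A_s\ge3s/5$. The test example then satisfies $Yf_s(X)\ge(3A_s-s)/4>0$. ∎

**Remark.** Independence is not needed for the error to vanish. Suppose instead that the conditional covariance of $(\xi_1,\dots,\xi_m)$ has operator norm at most a fixed $\kappa$. In setting (a), the error of $f_1$ still tends to zero as $s_n\to\infty$.

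Indeed, by Step 1 and Markov's inequality, $A_1\ge\frac12e^{-R/T}\Psi_n(1)$ with probability at least $1-4e^{-R/K_0}$, for every $R>0$. So $A_1\to\infty$ in probability by (7). Given $\mathbf p$, the variance of (10) is at most $C\kappa(A_1+V_1/n_2)$. The expectation bound in Step 2 gives $V_1/n_2\le A_1+O_P(1)$, and Chebyshev's inequality finishes the argument.

### A Lower Bound for All Learners

Let $\mathrm{Opt}_n(\delta)$ be the minimax error of randomized learners with $n$ examples, over the Gaussian problems whose mean $\mu$ is a signed permutation of $\delta$. The learner may depend on $\delta$.

By symmetrization, $\mathrm{Opt}_n(\delta)$ is also the Bayes error under a uniformly random signed permutation. A learner that is equivariant under reordering and negating features has error at least $\mathrm{Opt}_n(\delta)$ on *each* of these problems.

**Theorem 2.** *For all $m,n\ge1$ and every profile $\delta$,*

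$$\mathrm{Opt}_{n-1}(\delta)\ge\max\{\tfrac14e^{-Cs_n},\ \tfrac12-C\sqrt{s_n}\}.$$

The proof has two parts. The first bounds the information about the test label by the size of a posterior mean. For a finitely supported random vector $\Theta$ and an independent $\xi\sim N(0,I)$, write

$$\mathcal J(\Theta)=\mathbb E\big\|\mathbb E[\Theta\mid\Theta+\xi]\big\|^2.$$

**Lemma 2.** *In the Gaussian case, let $\mu$ have a finitely supported prior. Let $P_\pm$ be the joint law of $n-1$ training examples and a test input with label $\pm1$. Then $\mathrm{KL}(P_+\|P_-)\le2\mathcal J(\sqrt n\mu)/n$.*

*Proof.* Let $U=\sum_{j<n}y_jx_j$ and

$$F(v)=\ln\mathbb E_\mu\exp(\langle\mu,v\rangle-n\|\mu\|^2/2).$$

Relative to pure noise, $P_\pm$ has density $e^{F(U\pm x)}$. Under $P_+$, the vectors $U+x$ and $U-x$ have the laws of $n\mu+\sqrt n\xi$ and $(n-2)\mu+\sqrt n\xi$. Since $F$ is convex,

$$\mathrm{KL}=\mathbb E\big[F(n\mu+\sqrt n\xi)-F((n-2)\mu+\sqrt n\xi)\big]\le2\,\mathbb E\langle\mu,\nabla F(n\mu+\sqrt n\xi)\rangle.$$

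The gradient is the posterior mean of $\mu$ given $\sqrt n\mu+\xi$, which proves the claim. ∎

The second part builds a prior with a small posterior mean, by hiding each large coordinate among small ones.

**Lemma 3.** *Let $\theta\in[0,\infty)^m$, $h\in(0,1]$ and $G=\sum_i\theta_i^2g(\theta_i,h)$. Some random signed permutation $\Theta$ of $\theta$ satisfies*

$$\mathcal J(\Theta)\le C\Big(G+\frac{G^2}{h^2m}\Big).$$

*In particular, taking $h$ small, one can achieve $\mathcal J(\Theta)\le\frac Cm\big(\sum_i\theta_i^2e^{\theta_i^2/2}\big)^2$.*

*Proof.* Put $b_i=\theta_i^2g(\theta_i,h)/h\ge\theta_i^2$ and $B=\sum_ib_i=G/h$. If $B\ge m/2$, then $\mathcal J\le\|\theta\|^2\le B\le2B^2/m$. So assume $0<B<m/2$.

*The prior.* Call the $\lceil m/2\rceil$ smallest entries *decoys* and the others *signals*. Every decoy $\tau$ satisfies $\tau^2\le2B/m<1$. Assign disjoint sets of $k_i=\lfloor mb_i/(2B)\rfloor$ decoys to the signals. Independently for each signal with $k_i\ge1$, swap it with a uniformly chosen decoy from its set. Then give all coordinates independent uniform signs.

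Split $\Theta$ into its signal and decoy parts. At the cost of a factor 2, we may bound their posterior means separately.

*The decoys.* If $z=\varepsilon a+\xi$ with a uniform sign $\varepsilon$, then $\mathbb E[\varepsilon\mid z]=\tanh(az)$. Since $\tanh$ is odd and 1-Lipschitz,

$$\mathbb E\tanh^2(az)=\mathbb E[\varepsilon\tanh(az)]=\mathbb E\tanh(a^2+a\xi)\le a^2.\tag{12}$$

Revealing the permutation can only increase the second moment of a posterior mean. The decoy part therefore contributes at most $\sum\tau^4\le2B^2/m$.

*One signal.* The blocks are independent and have disjoint supports. Fix a signal of size $a$ with decoys $\tau_1,\dots,\tau_k$. Write $g=g(a,h)$ and $\Gamma=g^2/h^2\ge1$. We claim that this signal contributes at most

$$4a^2g+Ca^4\Gamma/(k+1).\tag{13}$$

For $k=0$ this follows from (12), so let $k\ge1$.

Let $L_a(z)=e^{-a^2/2}\cosh(az)$, the density of $\varepsilon a+\xi$ relative to $\psi$. With $t$ as in (6), Gaussian tail bounds give

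$$u:=\Pr[|a+\xi|>t]\le2g,\qquad \int_{-t}^tL_a^2\psi\le e^{a^2}\Pr[|2a+\xi|\le t]\le e^{a^2-(2a-t)_+^2/2}\le\Gamma.\tag{14}$$

If $u>1/2$, the trivial bound $a^2$ proves (13). Assume $u\le1/2$.

Let $z_0$ be the observation at the original position of the signal, let $z_1,\dots,z_k$ be those at the decoy positions, and let $I$ be the swapped index. Put

$$\rho_j=\Pr[I=j\mid z_0]=\frac{L_{\tau_j}(z_0)}{\sum_lL_{\tau_l}(z_0)},\qquad \ell_j=\frac{L_a(z_j)}{L_{\tau_j}(z_j)},\qquad\tilde\ell_j=\ell_j\mathbf 1\{|z_j|\le t\}.$$

Since $e^{-1/2}\le L_{\tau_j}(z)\le\cosh z$, we have $\mathbb E\|\rho\|^2=\mathbb E\rho_I\le C/k$. The full posterior of $I$ is $\pi_j=\rho_j\ell_j/\sum_l\rho_l\ell_l$. The contribution of the signal is

$$a^2\,\mathbb E\sum_j\pi_j^2\tanh^2(az_j)=a^2\,\mathbb E[\pi_I\tanh^2(az_I)].$$

Given $I$ and $z_0$, the variables $\tilde\ell_j$ with $j\ne I$ are independent. They have mean $1-u\ge1/2$ and, by (14), second moment at most $2\Gamma$. Let $D=\sum_{j\ne I}\rho_j\tilde\ell_j$. If $\rho_I\le1/4$, its conditional mean is at least $3/8$, and Chebyshev's inequality gives

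$$\Pr[D<1/4\mid I,z_0]\le128\,\Gamma\|\rho\|^2.$$

If $\rho_I>1/4$, this bound is trivial. Now

$$\pi_I\le\mathbf 1\{|z_I|>t\}+8\rho_IL_a(z_I)\mathbf 1\{|z_I|\le t\}+\mathbf 1\{D<1/4\},$$

and $z_I$ is independent of $(I,z_0,D)$. Furthermore,

$$\int_{-t}^tL_a(z)^2\tanh^2(az)\,\psi(z)\,dz\le Ca^2\Gamma.$$

For $a\ge1$ this follows from (14). For $a<1$ it follows from $L_a(z)\le\cosh z$ and $\tanh^2(az)\le a^2z^2$. Together with (12), these bounds give $\mathbb E[\pi_I\tanh^2(az_I)]\le u+Ca^2\Gamma/k$, which proves (13).

*Summation.* Since $k_i+1\ge mb_i/(2B)$, the signals together contribute at most $4G+C\sum_ib_i^2/(k_i+1)\le4G+CB^2/m$. ∎

*Proof of Theorem 2.* The case $\delta=0$ is trivial. Otherwise take $\theta=\sqrt n\,\delta$ and $h=\min\{1,\sqrt{ns_n/m}\}$, so that $G=ns_n$. If $h<1$, then $h^2m=ns_n$, and Lemma 3 gives $\mathcal J\le Cns_n$. If $h=1$, then $\mathcal J\le\|\theta\|^2=ns_n$. Apply Lemma 2 and (3). ∎

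### Instance Optimality

Theorems 1 and 2 combine as follows.

**Corollary 3.** *In both settings of Theorem 1, for every distribution with profile $\delta$, Algorithm 1 has error at most $C\,\mathrm{Opt}_{n-1}(\delta)^c$.*

Gaussian problems are themselves complementary. Setting (a) therefore identifies the minimax error for every profile, up to constants in the sample size and the exponent. In setting (b), the algorithm needs only $(1+O(\eta))n+O(1)$ examples.

Corollary 3 is informative when the optimal error is small. The next result covers moderate errors, and uses a single value of $s$.

**Theorem 4.** *For every $\eta>0$ there are $s>0$ and $M$, depending only on $\eta$, with the following property. In the Gaussian case, for all $m$, $n$ and $\delta$, the classifier $\operatorname{sign}f_s$ with $T=4K_0$ and $n_1=n_2=N\ge Mn$ has error at most $\mathrm{Opt}_{n-1}(\delta)+\eta$.*

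*Proof.* Assume $\eta\le1/2$. It suffices to prove the bound with $5\eta$. We choose constants $R$, $1/s$, $A_0$, $R'$, $M$ sufficiently large, in that order. Write $A=A_s$.

*Step 1: the error is governed by $A$.* The classifier has coefficients $w=\mathbf p\circ(\mu+\zeta/\sqrt N)$, where $\circ$ is the entrywise product. Its error is $\mathbb E\Phi(-\langle w,\mu\rangle/\|w\|)$. Given $\mathbf p$, the variable $\langle w,\mu\rangle$ has mean $A$ and variance at most $A/N$. Also $\|w\|\le\sqrt A+D$, where $D=\|\mathbf p\circ\zeta\|/\sqrt N$.

Split the indices at $N\delta_i^2=R$, as in Step 2 of Theorem 1. With $C_R$ depending only on $R$, this gives

$$\mathbb E\big[D^2A^{-1}\mathbf 1\{A\ge\eta^2\}\big]\le1/R+C_R\,s/\eta^2.$$

So, outside an event of probability $\eta$, the inequality $A\ge\eta^2$ implies $\langle w,\mu\rangle/\|w\|\ge(1-\eta)\sqrt A$.

When $A<\eta^2$, we use the fact that the error given $\mathbf p$ is at most $1/2$. Indeed, given their absolute values, the terms $w_iYX_i$ have independent signs, each positive with probability at least $1/2$.

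Since $\Phi(-(1-\eta)v)\le\Phi(-v)+\eta$ for $v\ge0$, the error is at most $\mathbb E\Phi(-\sqrt A)+2\eta$.

If $h=1$, then $\Phi(-\sqrt A)=\Phi(-\|\mu\|)$ is the Bayes error, and we are done. If $\mathbb EA\ge A_0$, then $\mathbb E\Phi(-\sqrt A)\le\eta$ by Chernoff's inequality. So assume $h^2=Ns/m<1$ and $\mathbb EA<A_0$.

*Step 2: strong coordinates receive full weight.* Let

$$S=\{i:\sqrt N\delta_i\ge\sqrt{T\ln(1/h)}+R'\}.$$

For $i\in S$ we have $\Pr[p_i<1]\le\Phi(-R')\le\eta^2$. By Markov's inequality, $A\ge(1-\eta)\|\mu_S\|^2$ with probability at least $1-\eta$. The error is therefore at most $\Phi(-\|\mu_S\|)+4\eta$.

In addition, $A_0>\mathbb EA\ge|S|R'^2/(2N)$ and $N<m/s$. Hence $|S|\le m/2$.

*Step 3: the other coordinates are useless with $n-1$ examples.* Let $i\notin S$ and $\theta_i=\sqrt n\delta_i$. If $M\ge\max\{T,R'^2\}$, then $he^{\theta_i^2/2}\le e$, so (8) gives $he^{\theta_i^2/2}\le C\,\mathbb Ep_i$.

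Keep the coordinates in $S$ fixed, and apply the last assertion of Lemma 3 to the others. By Lemma 2, the divergence carried by those other coordinates is at most

$$\frac C{nm}\Big(\frac{nA_0}h\Big)^2=\frac{CnA_0^2}{Ns}\le\frac{CA_0^2}{Ms}\le\eta^2.$$

Given the test label, they are independent of the coordinates in $S$. Replacing their law under one label by their law under the other changes any error by at most $\eta$, and makes them uninformative. Hence $\mathrm{Opt}_{n-1}(\delta)\ge\Phi(-\|\mu_S\|)-\eta$. ∎

## Comparison with Other Regularizers

We now turn to the rare and weak Gaussian model of Donoho and Jin (2009). Fix $\omega\in(0,1)$, $\beta\in(\omega/2,\omega)$ and $r>0$. Let $m\to\infty$ with $n=m^{1-\omega+o(1)}$ examples. Each $\mu_i$ is independently $\pm d$ with probability $m^{-\beta}/2$ each, and zero otherwise, where $\theta^2:=nd^2=(2r+o(1))\ln m$. Define

$$r_1(\beta)=(\sqrt\omega-\sqrt{\omega-\beta})^2,\qquad r^*(\beta)=\begin{cases}\beta-\omega/2&\beta\le3\omega/4,\\ r_1(\beta)&\beta\ge3\omega/4.\end{cases}$$

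The curve $r^*$ is the known classification boundary. The new content of the next statement is that MKL attains it.

**Corollary 5.** *If $r>r^*(\beta)$, then Algorithm 1, applied to the $n$ examples as in setting (b) with a small enough $\eta$, has error at most $\exp(-m^{\epsilon})$ for some $\epsilon>0$ and all large $m$. If $r<r^*(\beta)$, every learner has error at least $1/2-o(1)$.*

*Proof.* The number of useful features is within a factor 2 of $m^{1-\beta}$, except with probability $2\exp(-cm^{1-\beta})$. On that event, (6) gives $\Psi_n(1)=m^{E+o(1)}$, where

$$E=\begin{cases}\omega/2-\beta+r&r\le\omega/4,\\ \omega-\beta-(\sqrt\omega-\sqrt r)_+^2&r\ge\omega/4.\end{cases}$$

The exponent $E$ is continuous in $r$ and has the sign of $r-r^*(\beta)$. We have $s_n\ge\Psi_n(1)$ when $\Psi_n(1)\ge1$, and $s_n\le\Psi_n(1)$ otherwise. Apply Theorem 1(b) with $(1-O(\eta))n$ in place of $n$, and Theorem 2 with $n+1$. ∎

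### Norm Constraints

Note that $r^*(\beta)<r_1(\beta)$ for $\beta<3\omega/4$. We show that $L_q$-MKL fails between the two curves.

At a saddle point of $L_q$-MKL, $\mathbf p$ maximizes $\sum_ip_iu_i^2$, where $u=\sum_j\alpha_jy_jx_j$.

- For $q>1$, this gives $p_i\propto|u_i|^{2/(q-1)}$.
- For $q=1$, the weights are supported where $|u_i|$ is maximal. Almost surely there are at most $n$ such coordinates for every $\alpha\ne0$, because $n+1$ ties would impose $n$ independent linear equations on $\alpha$.

Any kernel machine trained with these weights has coefficients $p_iv_i$, with $v$ in the span of the training inputs. The next theorem therefore covers $L_q$-MKL for every fixed $q\in[1,\infty]$, with any data-dependent $C_{\rm svm}$, with or without sample splitting.

**Theorem 6.** *Let $r<r_1(\beta)$ and fix $a_0\ge0$. Suppose a learner outputs $\operatorname{sign}(\langle w,x\rangle+w_0)$, where either*

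*(i) $w$ has at most $n$ nonzero entries, or*

*(ii) $w_i=|u_i|^av_i$, with $0\le a\le a_0$ and with $u,v$ nonzero vectors in the span of the training inputs.*

*Then its error tends to $1/2$.*

*Proof.* For $w=0$ the error is $1/2$. Otherwise the error given $w$ and $\mu$ is within $|\langle w,\mu\rangle|/\|w\|$ of $1/2$.

Given the data, the $\mu_i$ are independent, with means $\bar\mu_i$ and variances at most $d^2=o(1)$. It therefore suffices to show that $\langle w,\bar\mu\rangle/\|w\|\to0$ in probability.

Put $t^2=2\omega\ln m$ and $\Delta=(\sqrt\omega-\sqrt r)^2-(\omega-\beta)>0$. With $z_i$ as in (5),

$$\mathbb E\sum_i\mu_i^2\mathbf 1\{|z_i|>t\}=m^{1-\beta}d^2\Pr[|\theta+\xi|>t]\le m^{-\Delta+o(1)}.\tag{15}$$

By Jensen's inequality, the same bound holds with $\bar\mu_i$ in place of $\mu_i$. If $|z_i|\le t$, Bayes' formula gives

$$|\bar\mu_i|\le2d\,m^{-\beta}e^{\theta t-\theta^2/2}=d\,m^{-\Delta+o(1)}.$$

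Since $nd^2=O(\ln m)$, it follows that

$$\max_{|S|\le2n}\|\bar\mu_S\|\to0\quad\text{in probability}.\tag{16}$$

This settles case (i).

For case (ii), write the data matrix as $\mathbf y\mu^\top+\Xi$, where $\Xi$ is an $n\times m$ standard Gaussian matrix. With probability tending to one, the following two statements hold for all unit vectors $\alpha$.

First, fewer than $n$ entries of $\Xi^\top\alpha$ exceed $4\sqrt{\ln m}$ in absolute value. Indeed, an $n\times n$ Gaussian matrix has norm above $2\sqrt n+x$ with probability at most $e^{-x^2/2}$. A union bound shows that all $n$-column submatrices of $\Xi$ have norm at most $4\sqrt{n\ln m}$.

Second, at most $m/5$ entries of $\Xi^\top\alpha$ lie in $[-0.1,0.1]$. This follows from the VC theorem, since slabs in $\mathbb R^n$ have VC dimension $O(n)=o(m)$.

Rescale $u$ and $v$ so that each has the form $\langle\alpha,\mathbf y\rangle\mu+\Xi^\top\alpha$ for some unit vector $\alpha$. The first term has entries of size at most $\theta$, and with high probability only $o(m)$ of them are nonzero. Consequently $\|w\|\ge0.1^{a_0+1}\sqrt{m/2}$, and $|w_i|\le m^{o(1)}$ outside a set $S$ of size at most $2n$. Hence

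$$\frac{|\langle w,\bar\mu\rangle|}{\|w\|}\le\|\bar\mu_S\|+m^{-1/2+o(1)}\|\bar\mu\|_1.$$

The first term vanishes by (16). Since $\mathbb E\|\bar\mu\|_1\le m^{1-\beta}d$, the second has expectation at most $m^{\omega/2-\beta+o(1)}\to0$. ∎

Multiplying the sample size by $M$ multiplies $r$ by $M$, and $r_1(\beta)/r^*(\beta)\to\infty$ as $\beta\downarrow\omega/2$. So no constant increase in the sample size gives $L_q$-MKL the guarantee of Corollary 3 or Theorem 4. This remains true if the learner chooses between $L_1$ and $L_2$ from the data.

### Uniqueness of the Entropy

For small $C_{\rm svm}$, a regularizer that applies one strictly convex function to every weight produces $p_i=W_m(|z_i|)$ with $W_m$ nondecreasing. The entropy corresponds to $W_m$ being exponential in $z^2$. We show that this form and the temperature 4 are both necessary.

**Theorem 7.** *Fix $\omega$ and the sample sizes $n=n(m)$. Let $W_m:[0,\infty)\to[0,\infty)$ be nondecreasing and independent of $(\beta,r)$. Compute $p_i=W_m(|z_i|)$ from $n$ examples, and apply step 3 of Algorithm 1 to $n$ further examples. Suppose that the error tends to zero whenever $r>r^*(\beta)$. Then there are $a_m>0$ such that, for every $x\in(0,\omega)$,*

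$$W_m(z)=a_m\,e^{z^2/4}\,m^{o(1)}\qquad\text{at }z=\sqrt{2x\ln m}.$$

*Proof.* Let $t^2=2\omega\ln m$ and $a_m=\sup_{z\le t}W_m(z)e^{-z^2/4}$. The classifier has coefficients $w_i=p_i(\mu_i+\zeta_i/\sqrt n)$.

When $r^*(\beta)<r<r_1(\beta)$, the coordinates with $|z_i|>t$ contribute $o_P(1)$ to $\langle w,\mu\rangle/\|w\|$, by (15) and the Cauchy–Schwarz inequality. So $a_m>0$ for large $m$, and we normalize it to 1.

Choose $z'\le t$ with $W_m(z')\ge\frac12e^{z'^2/4}$. With high probability, at least $m^{1-o(1)}e^{-z'^2/2}$ coordinates have $\mu_i=0$, $|z_i|\ge z'$ and $|\zeta_i|\ge1$. Thus

$$\|w\|^2\ge m^{1-o(1)}/n.\tag{17}$$

Suppose that the conclusion fails at $z_0=\sqrt{2x\ln m}$. Along a subsequence, $W_m(z_0)\le m^{-2\epsilon}e^{z_0^2/4}$ for some $\epsilon>0$. By monotonicity, $W_m(z)\le m^{-\epsilon}e^{z^2/4}$ on $[z_0-2b,z_0]$, where $b$ is a small constant multiple of $\sqrt{\ln m}$.

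Take $\theta=(z_0-b)/2$, which corresponds to some $r\in(0,\omega/4)$. The identity

$$e^{z^2/4}\psi(z-\theta)=(2\pi)^{-1/2}e^{\theta^2/2}e^{-(z-2\theta)^2/4}$$

shows that, for every sufficiently small $\epsilon'>0$ and all large $m$ in the subsequence,

$$\mathbb E\big[W_m(|\theta+\xi|)\mathbf 1\{|\theta+\xi|\le t\}\big]\le Ce^{\theta^2/2}\big(m^{-\epsilon}+e^{-b^2/4}\big)\le m^{r-2\epsilon'}.$$

Set $\beta=\omega/2+r-\epsilon'$. For small $\epsilon'$ we have $r^*(\beta)<r<r_1(\beta)$. The coordinates with $|z_i|\le t$ satisfy

$$\mathbb E\sum_{|z_i|\le t}|w_i\mu_i|\le m^{1-\beta+r-2\epsilon'+o(1)}/n.$$

By (17), they contribute at most $m^{-\epsilon'+o(1)}$ to $|\langle w,\mu\rangle|/\|w\|$ with high probability. The error therefore tends to $1/2$ along the subsequence, a contradiction. ∎

## Conclusion

For complementary kernels, the fixed point $s_n$ determines how many examples are needed to classify well. Capped entropy regularization attains this limit without knowing whether the useful kernels are few or many. No fixed $L_q$-norm does so, and any untuned monotone weighting that reaches the optimal boundary has the exponential form given by the entropy.

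Our upper bounds concern a small SVM parameter, with the weights and the classifier fitted on separate examples. The factor $1+\eta$ and the additive guarantee are proved only for Gaussian features. The negative results do not exclude families tuned to the instance, such as the elastic net or $L_q$-MKL with $q\to1$ as $m$ grows. Whether similar optimality holds for strongly correlated kernels remains open.
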